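\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algpseudocode}
\usepackage[linkcolor=blue,colorlinks=true]{hyperref}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\theoremstyle{definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{rem}[dfn]{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Sharp Complexity Results for an Inertial Type Projection Algorithm with Arbitrary Inertial Factors, and a Logarithmic Gap between Projections and Resolvents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The projection algorithm of Yao, Jolaoso and Shehu for strongly monotone quasi-variational inequalities admits inertial factors that vary from step to step in $(-1,\infty)$. We ask which sequences of factors make it faster. An explicit, order-dependent mean $\bar\alpha$ of the factors gives a sharp threshold. With condition number $\kappa$, projection constant $\lambda$ and $\delta=1/\kappa-\lambda>0$, the worst-case number of iterations needed to halve the error, at the best step size, is $\Theta(1/\delta)$ if $\bar\alpha>1$ and $\Theta(\kappa/\delta)$ if $\bar\alpha<1$. For the constant factor one it is $\Theta(\kappa^{1/3}/\delta)$. The algorithm only averages values of one gradient projection map. If the projection is replaced by a general resolvent, we show that the best linear rate of any method combining values of one such map is $1-\Theta(1/(\kappa\log\kappa))$, against $1-\Theta(1/\kappa)$ for variational inequalities.
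\end{abstract}

\section{Introduction}
Let $H$ be a real Hilbert space, let $\A:H\to H$, and let $K:H\rightrightarrows H$ have nonempty, closed and convex values. The \textit{Quasi-Variational Inequality} (QVI) asks for a point $x_*\in K(x_*)$ with
\begin{equation}\label{QVI}
\ip{\A(x_*)}{x-x_*}\ge0\quad\text{for all }x\in K(x_*).
\end{equation}
A constant map $K$ gives a variational inequality. We take $\A$ to be $\mu$-strongly monotone and $L$-Lipschitz, put $\kappa:=L/\mu$, and require
\begin{equation}\label{lam}
\|P_{K(x)}(z)-P_{K(y)}(z)\|\le\lambda\|x-y\|,\qquad x,y,z\in H.
\end{equation}

\noindent Many methods for \eqref{QVI} are built from the gradient projection map
\begin{equation}\label{T}
T(y):=P_{K(y)}(y-\gamma\A(y)),\qquad\gamma>0.
\end{equation}
Plain, relaxed and inertial iterations of $T$ are studied in \cite{AJM}, \cite{MJN} and \cite{SGS}, respectively. Yao, Jolaoso and Shehu \cite{YJS} proposed
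\begin{equation}\label{YJS}
\left\{\begin{array}{l}
y_{k-1}=z_k+\alpha_{k-1}(z_k-z_{k-1}),\\
z_{k+1}=(1-\theta_k)z_k+\theta_kT(y_{k-1}),
\end{array}\right.\qquad\alpha_k:=\frac{1-2\theta_k}{\theta_k},
\end{equation}
where $\{\theta_k\}$ is any sequence in a compact subinterval of $(0,1)$. Thus the inertial factors $\alpha_k$ may be negative or large, and may jump at every step. They proved linear convergence when $\lambda+\sqrt{1-\kappa^{-2}}<1$. Their argument uses only the contraction constant of $T$, so it gives at best the order $\kappa^2$ of the plain iteration, whatever the factors are.\\

\noindent Faster methods separate the two ingredients of $T$. For variational inequalities, the reflected and golden ratio methods \cite{Mal15,Mal20,CLY} evaluate $\A$ at one point and start the step from another. For QVIs, Nesterov and Scrimali \cite{NS} proved unique solvability whenever
\[
\delta:=1/\kappa-\lambda>0
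\]
(see also \cite{Wac}), and gave a two-level scheme that uses $O(\delta^{-1}\log(2/\delta))$ projections per halving of the error. The recent method of \cite{JSS} solves a variational inequality at each iteration. It is also known that averaging can damp the rotation of gradient steps in games \cite{Cha}. This suggests two questions, which we have not found in the literature. Which sequences $\{\alpha_k\}$ accelerate \eqref{YJS}? And is anything lost by using $T$ only as a whole?\\

\noindent{\bf Our Contributions.}
\begin{itemize}
\item We attach an effective inertial factor $\bar\alpha$ to every admissible sequence. The worst-case halving time of \eqref{YJS}, at the best step size, has exact order $1/\delta$ if $\bar\alpha>1$ and $\kappa/\delta$ if $\bar\alpha<1$ (Theorem \ref{main}). No periodicity or slow variation of $\{\theta_k\}$ is assumed. The order of the factors matters: for $\lambda=0$, the sequence $8,0,8,0,\dots$ costs $\Theta(\kappa^2)$, while $8,8,0,0,\dots$ costs $\Theta(\kappa)$.
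\item The reflected case $\alpha_k\equiv1$, singled out in \cite{YJS}, lies on the threshold and has the intermediate order $\kappa^{1/3}/\delta$.
\item For monotone inclusions, we determine the best linear rate of all methods that form affine combinations of values of one forward-backward map. It is $1-\Theta(1/(\kappa\log\kappa))$ (Theorem \ref{gap}). In this model, inclusions are therefore strictly harder than variational inequalities.
\end{itemize}

\noindent\textbf{Outline.} Section \ref{pre} collects estimates for $T$. Section \ref{res} proves the two theorems. Section \ref{num} evaluates the criterion on examples, and Section \ref{con} concludes.

\section{Preliminaries}\label{pre}

\begin{dfn}
Let $0<\mu<L$ and $0\le\lambda<\mu/L$. The class $\mathcal C(\mu,L,\lambda)$ consists of all problems \eqref{QVI}, in all real Hilbert spaces, that satisfy \eqref{lam} and, for all $x,y\in H$,
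\[
\ip{\A(x)-\A(y)}{x-y}\ge\mu\|x-y\|^2,\qquad\|\A(x)-\A(y)\|\le L\|x-y\|.
\]
\end{dfn}

\noindent Fix such a problem and put $\ell:=\gamma L$. Its solutions are the fixed points of $T$. Let $\sigma_y$ be the support function of $K(y)$. The vector $n(y):=y-\gamma\A(y)-Ty$ is normal to $K(y)$ at $Ty$, that is,
\begin{equation}\label{sub}
Ty\in\partial\sigma_y(n(y)).
\end{equation}
The next two lemmas are close to the perturbation estimates of \cite{NS,Wac}.

\begin{lem}\label{mixed}
The functions $\sigma_y$ have a common effective domain, and for $n,n'$ in this domain,
\[
|\sigma_y(n)-\sigma_y(n')-\sigma_{y'}(n)+\sigma_{y'}(n')|\le\lambda\|y-y'\|\,\|n-n'\|.
\]
\end{lem}
\begin{proof}
The function $h_y(\xi):=\max_{x\in K(y)}\{\ip\xi x-\frac12\|x\|^2\}$ has gradient $P_{K(y)}$. By \eqref{lam}, $h_y-h_{y'}$ is Lipschitz with constant $\lambda\|y-y'\|$. Both claims follow because $h_y(tn)/t\uparrow\sigma_y(n)$ as $t\to\infty$.
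\end{proof}

\begin{lem}\label{lip}
For all $y,y'\in H$,
\[
\|Ty-Ty'\|^2\le(1-2\ell/\kappa+\ell^2+\lambda^2)\|y-y'\|^2.
\]
The factor is at most $1+\ell^2$ if $\ell\ge\lambda$, and at most $1-\delta/\kappa$ if $\ell=1/\kappa$.
\end{lem}
\begin{proof}
Put $e:=n(y)-n(y')$. By \eqref{sub} and Lemma \ref{mixed}, $\ip{Ty-Ty'}e\ge-\lambda\|y-y'\|\|e\|$. Hence
\[
\|Ty-Ty'\|^2-\lambda^2\|y-y'\|^2\le\|Ty-Ty'+e\|^2=\|y-y'-\gamma(\A(y)-\A(y'))\|^2,
\]
and the right side is at most $(1-2\ell/\kappa+\ell^2)\|y-y'\|^2$.
\end{proof}

\noindent In particular the solution exists and is unique, as shown in \cite{NS}. We translate it to $x_*=0$ and write
\[
F:=I-T,\qquad g(y):=\gamma(\A(y)-\A(0)),\qquad v(y):=n(y)-n(0)=F(y)-g(y).
\]

\begin{lem}\label{pot}
Let $\ell\ge\lambda$ and $s:=\lambda/\ell$. There is $\Phi:H\to[0,\infty)$ such that, for all $y,y'\in H$, with $v=v(y)$ and $v'=v(y')$,
\begin{align}
\Phi(y)&\le\ip{Ty}v+\tfrac s2\|v\|^2+\tfrac{\lambda\ell}2\|y\|^2,\label{p1}\\
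\Phi(y')&\le\tfrac32\Phi(y)+\ip{Ty'+sv'}{v'-v}+3\ell^2\|y'-y\|^2,\label{p2}\\
\ip{F(y)}y&\ge\ell\delta\|y\|^2+\Phi(y)+\tfrac s2\|F(y)\|^2+(1-s)\ip v{F(y)}.\label{p3}
\end{align}
\end{lem}
\begin{proof}
Set $\psi_y(\xi):=\sigma_y(n(0)+\xi)-\sigma_y(n(0))+\frac s2\|\xi\|^2$. Since $0\in\partial\sigma_0(n(0))$, Lemma \ref{mixed} gives
\[
\psi_y(\xi)\ge\tfrac s2\|\xi\|^2-\lambda\|y\|\|\xi\|\ge-\tfrac{\lambda\ell}2\|y\|^2.
\]
Define $\Psi_y:=\psi_y-\inf\psi_y$ and $\Phi(y):=\Psi_y(v(y))$. By \eqref{sub}, $\psi_y(v)\le\ip{Ty}v+\frac s2\|v\|^2$, and \eqref{p1} follows.

As $Ty'+sv'\in\partial\Psi_{y'}(v')$, we have $\Phi(y')\le\Psi_{y'}(v)+\ip{Ty'+sv'}{v'-v}$. If $\lambda=0$, then $\Psi_{y'}(v)=\Phi(y)$. Otherwise $\psi_{y'}$ has a minimizer $\bar\xi$, and $\Psi_{y'}(v)\ge\frac s2\|v-\bar\xi\|^2$. Lemma \ref{mixed} and Young's inequality then yield
\begin{align*}
\Psi_{y'}(v)&\le\psi_y(v)-\psi_y(\bar\xi)+\lambda\|y'-y\|\|v-\bar\xi\|\\
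&\le\Phi(y)+\tfrac13\Psi_{y'}(v)+\tfrac32\lambda\ell\|y'-y\|^2.
\end{align*}
In both cases \eqref{p2} holds.

Finally, write $F=F(y)$. Then $\ip Fy=\ip{g(y)}y+\ip v{Ty}+\ip vF$ and $\ip{g(y)}y\ge(\ell/\kappa)\|y\|^2$. Moreover, $\|F-v\|\le\ell\|y\|$ implies
\[
\tfrac s2\|v\|^2\le\tfrac{\lambda\ell}2\|y\|^2+s\ip vF-\tfrac s2\|F\|^2.
\]
Combining these relations with \eqref{p1} gives \eqref{p3}.
\end{proof}

\noindent We also use Hardy's inequality: $\sum_{n\ge1}n^{-2}(t_1+\dots+t_n)^2\le4\sum_{n\ge1}t_n^2$ for $t_n\ge0$.

\section{Main Results}\label{res}

We keep the condition on $\{\theta_k\}$ from \cite{YJS}, and use the symmetric form of \eqref{YJS} derived there.

\begin{asm}
The problem belongs to $\mathcal C(\mu,L,\lambda)$, and $0<a\le\theta_k\le b<1$ for all $k$.
\end{asm}

\begin{algorithm}[H]
\caption{The inertial type projection algorithm of \cite{YJS}}\label{alg}
\begin{algorithmic}[1]
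\State Take $\gamma>0$ and $x_0,z_0\in H$. (In \cite{YJS}, $x_0=Tz_0$.)
\State For $k=0,1,\dots$, put
\[
y_k=(1-\theta_k)x_k+\theta_kz_k,\qquad x_{k+1}=Ty_k,\qquad z_{k+1}=\theta_kx_k+(1-\theta_k)z_k.
\]
\end{algorithmic}
\end{algorithm}

\begin{dfn}
Put $\rho_k:=1-2\theta_k$, $w_{-1}:=\frac12$ and $w_k:=\rho_k(1+w_{k-1})$. The \emph{effective inertial factor} is
\[
\bar\alpha:=\liminf_{n\to\infty}\ \inf_{i\ge0}\ \frac2n\sum_{k=i}^{i+n-1}w_k.
\]
Let $E_k:=\|x_k-x_*\|^2+\|z_k-x_*\|^2$. The \emph{halving time} $N(\gamma)$ is the least $n\ge1$ such that $E_k\le\frac12E_i$ for all $k\ge i+n$, for every problem in $\mathcal C(\mu,L,\lambda)$ and every run started at any index $i$ from any pair $(x_i,z_i)$. If there is no such $n$, then $N(\gamma):=\infty$. We put $N_*:=\inf_{\gamma>0}N(\gamma)$.
\end{dfn}

\begin{rem}\label{abar}$\,$\\
(a) If $\alpha_k\to\alpha$, then $w_k\to\alpha/2$ and $\bar\alpha=\alpha$.\\
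(b) If $b<\frac13$, induction gives $w_k\ge\frac32(1-2b)$ for $k\ge0$, so $\bar\alpha>1$. If $a>\frac13$, then $\rho_k\in[-t,t/3]$ for some $t\in(0,1)$. Induction gives $w_k\in[-3t/2,t/2]$ for $k\ge0$, so $\bar\alpha<1$.
\end{rem}

\noindent Below, $C,c>0$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on the sequence $\{\theta_k\}$. In the two lemmas they depend only on $a$ and $b$. We write $\Delta t_k:=t_{k+1}-t_k$, denote by $F_k,g_k,v_k,\Phi_k$ the values at $y_k$, and put
\[
X_k:=(x_k,z_k),\quad u_k:=\tfrac12(x_k+z_k),\quad d_k:=x_k-z_k,\quad r_k:=\rho_kd_k+w_kF_k.
\]
Direct substitution gives
\begin{equation}\label{rec}
\begin{aligned}
y_k&=u_k+\tfrac12\rho_kd_k,&\qquad u_{k+1}&=u_k-\tfrac12F_k,\\
d_{k+1}&=\rho_kd_k-F_k,&r_{k+1}&=\rho_{k+1}r_k+w_{k+1}\Delta F_k.
\end{aligned}
\end{equation}
Note that $\bar\rho:=\sup_k|\rho_k|<1$, that $\{w_k\}$ is bounded, and that
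\begin{equation}\label{E}
\|y_k\|^2\le E_k=2\|u_k\|^2+\tfrac12\|d_k\|^2\le C(\|y_k\|^2+\|d_k\|^2).
\end{equation}
Let $S_k:H^2\to H^2$ be the $k$th step and $c_0:=2a(1-b)$. As in \cite{YJS}, we use the identity
\[
\|y_k\|^2+\|z_{k+1}\|^2=E_k-2\theta_k(1-\theta_k)\|d_k\|^2.
\]
Apply it to the difference of two pairs $X,X'$, with associated vectors $y,d$ and $y',d'$. For $\ell\ge\lambda$, Lemma \ref{lip} gives
\begin{equation}\label{mix}
\|S_kX-S_kX'\|^2\le\|X-X'\|^2+\ell^2\|y-y'\|^2-c_0\|d-d'\|^2,
\end{equation}
where $\|y-y'\|\le\|X-X'\|$. For $\ell=1/\kappa$, the same identity gives $E_{k+1}\le E_k-(\delta/\kappa)\|y_k\|^2-c_0\|d_k\|^2$. By \eqref{E}, every sequence $\{\theta_k\}$ therefore satisfies
\begin{equation}\label{base}
N(\mu/L^2)\le C\kappa/\delta.
\end{equation}

\noindent Longer steps require another energy. Ours is modelled on the sum of a squared distance and Fukushima's gap function \cite{Fuk}, used for continuous projection dynamics in \cite{Xia}; see also \cite{PP}.

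\begin{lem}\label{energy}
Let $\lambda\le\ell\le\frac17$ and $s=\lambda/\ell$. Define
\[
B_k:=2\Phi_k-2\ip{v_k}{u_k}-s\|v_k\|^2,\qquad V_k:=\|u_k\|^2+(1-s)B_k,
\]
and $q_k:=x_{k+2}-u_{k+1}=\frac12\rho_{k+1}d_{k+1}-F_{k+1}$. Then
\begin{equation}\label{Vb}
\tfrac18E_k-\|d_k\|^2-6\|F_k\|^2\le V_k\le CE_k
\end{equation}
and
\begin{equation}\label{V}
\begin{split}
\Delta V_k&+\ell\delta\|y_k\|^2+\tfrac12\big(w_k-\tfrac12+s\big)\|F_k\|^2\\
&\le\tfrac12\ip{F_k}{r_k}+2(1-s)\ip{\Delta v_k}{q_k}+\|\Delta v_k\|^2+6\ell^2\|\Delta y_k\|^2.
\end{split}
\end{equation}
\end{lem}
\begin{proof}
The upper bound in \eqref{Vb} follows from \eqref{p1} and Lemma \ref{lip}. For the lower bound, use $V_k\ge\frac12\|u_k\|^2-3\|v_k\|^2$, the estimate $\|v_k\|^2\le2\|F_k\|^2+2\ell^2E_k$, and \eqref{E}.

Since $u_k=y_k+\frac12w_kF_k-\frac12r_k$, we have
\[
\Delta\|u_k\|^2=-\ip{F_k}{y_k}-\tfrac12\big(w_k-\tfrac12\big)\|F_k\|^2+\tfrac12\ip{F_k}{r_k}.
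\]
Next, \eqref{p2} and \eqref{rec} give
\begin{align*}
2\Delta\Phi_k&\le\Phi_k+2\ip{x_{k+2}+sv_{k+1}}{\Delta v_k}+6\ell^2\|\Delta y_k\|^2,\\
-2\Delta\ip{v_k}{u_k}&=-2\ip{\Delta v_k}{u_{k+1}}+\ip{v_k}{F_k},\\
-s\Delta\|v_k\|^2&=-2s\ip{v_{k+1}}{\Delta v_k}+s\|\Delta v_k\|^2.
\end{align*}
Hence
\[
\Delta B_k\le\Phi_k+\ip{v_k}{F_k}+2\ip{\Delta v_k}{q_k}+s\|\Delta v_k\|^2+6\ell^2\|\Delta y_k\|^2.
\]
Multiply this by $1-s$, add $\Delta\|u_k\|^2$ and apply \eqref{p3}. The terms $\ip{v_k}{F_k}$ cancel, and $\Phi_k$ is left with coefficient $-s\le0$.
\end{proof}

\noindent To use \eqref{V}, we must show that $\Delta F_k$ is small on average. For constant $\theta_k$ one can compare a run with its time shift. In general the shifted sequence is not a run, so we compare with a continuous flow instead.

\begin{lem}\label{slow}
Let $\ell\ge\lambda$, and let $J$ be an integer with $1\le J\le\ell^{-2}$. Then, for every $i\ge0$,
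\[
\sum_{j=0}^{J-1}\frac{\|\Delta F_{i+j}\|^2}{j+1}\le C\big(\|d_i\|^2+\|F_i\|^2\big).
\]
\end{lem}
\begin{proof}
We shift indices so that $i=0$. Fix an integer $R\ge\max\{1,\sup_k|w_k|\}$. Let $p$ solve $\dot p=-\frac12F(p)$ with $p(0)=y_0$, and put $f:=F\circ p$, which is locally Lipschitz. Lemma \ref{lip} gives $\|\dot p-\dot f\|^2\le(1+\ell^2)\|\dot p\|^2$ almost everywhere, that is,
\[
\|\dot f\|^2+\ip f{\dot f}\le\tfrac14\ell^2\|f\|^2.
\]
So $\|f(t)\|^2$ and $\int_0^t\|\dot f\|^2$ are both at most $e^{\ell^2t/2}\|F_0\|^2$. With $\eta_j:=\int_j^{j+2R}\|\dot f\|$, it follows that
\begin{equation}\label{eta}
\sum_{j=0}^{2J+1}\eta_j^2\le C\|F_0\|^2.
\end{equation}

Put $f_j:=f(j+R)$, so that $\|f-f_j\|\le\eta_j$ on $[j,j+2R]$. Let $\tilde X_j$ be the pair with mean and difference
\[
\tilde u_j:=p(j+R),\qquad\tilde d_j:=-(1+w_{j-1})f_j.
\]
Its query point is $\tilde y_j=p(j+R)-\frac12w_jf_j$, which lies within $R\eta_j/2$ of $p(j+R+w_j)$. Hence $\|F(\tilde y_j)-f_j\|\le C\eta_j$. By \eqref{rec}, the pair $S_j\tilde X_j$ has mean $\tilde u_j-\frac12F(\tilde y_j)$ and difference $-w_jf_j-F(\tilde y_j)$. Consequently
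\[
\|S_j\tilde X_j-\tilde X_{j+1}\|\le C\eta_j.
\]

Let $\xi_j:=\|X_j-\tilde X_j\|$ and $\Xi_n:=\xi_0+\sum_{j<n}\eta_j$, and note that $\xi_0\le C(\|d_0\|+\|F_0\|)$. By \eqref{mix}, $\xi_{j+1}\le(1+\ell^2)^{1/2}\xi_j+C\eta_j$. Since $\ell^2J\le1$, this gives $\xi_j\le C\Xi_j$ for $j\le2J+2$. Again by \eqref{mix},
\[
\xi_{j+1}^2\le(1+\ell^2)\xi_j^2-c_0\|d_j-\tilde d_j\|^2+C\eta_j(\xi_j+\eta_j).
\]
Summation yields $\sum_{j<n}\|d_j-\tilde d_j\|^2\le C\Xi_n^2$ for $n\le2J+2$. Now
\[
F_j-f_j=\rho_j(d_j-\tilde d_j)-(d_{j+1}-\tilde d_{j+1})+(1+w_j)\Delta f_j
\]
and $\|\Delta f_j\|\le\eta_j$. Therefore
\[
\sum_{j<n}\|\Delta F_j\|^2\le C\,\Xi_{n+2}^2,\qquad1\le n\le2J.
\]
Divide by $n^2$ and sum over these $n$. On the left, each $\|\Delta F_j\|^2$ with $j<J$ receives the weight $\sum_{n=j+1}^{2J}n^{-2}\ge\frac1{2(j+1)}$. By Hardy's inequality and \eqref{eta}, the right side is at most $C(\xi_0^2+\|F_0\|^2)$.
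\end{proof}

\noindent We can now determine the complexity of Algorithm \ref{alg}.

\begin{thm}\label{main}
Fix $\{\theta_k\}\subset[a,b]\subset(0,1)$. Uniformly in $0<\mu<L$ and $0\le\lambda<\mu/L$, with $\kappa=L/\mu$ and $\delta=1/\kappa-\lambda$, the following hold.
\begin{itemize}
\item[(i)] If $\bar\alpha>1$, then $N_*=\Theta(1/\delta)$.
\item[(ii)] If $\theta_k\equiv\frac13$, then $N_*=\Theta(\kappa^{1/3}/\delta)$.
\item[(iii)] If $\bar\alpha<1$, then $N_*=\Theta(\kappa/\delta)$.
\end{itemize}
These orders are attained with $\gamma L$ of order $1$, $\kappa^{-1/3}$ and $\kappa^{-1}$, respectively.
\end{thm}

\begin{proof}
The upper bound in (iii) is \eqref{base}. For (i) and (ii) we prove, for suitable $\ell\le\frac17$, that
\begin{equation}\label{goal}
\sup_kE_k+\ell\delta\sum_kE_k\le CE_0.
\end{equation}
The arguments apply, with the same constants, to runs started at any index $i$. For $k\ge i+n$ they then give
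\[
E_k\le C\min_{i\le j<i+n}E_j\le\frac{CE_i}{\ell\delta n},
\]
so that $N(\gamma)\le C/(\ell\delta)$.

Let $\lambda\le\ell\le\frac17$, fix $n\ge1$, and put
\[
\Sigma:=E_0+\sum_{k\le n}\|F_k\|^2,\qquad Y:=\sum_{k\le n}\|y_k\|^2.
\]
By \eqref{rec}, $\bar\rho<1$ and Young's convolution inequality,
\begin{equation}\label{conv}
\sum_{k\le n+1}\|d_k\|^2+\sum_{k\le n}\|\Delta y_k\|^2+\sum_{k<n}\|q_k\|^2\le C\Sigma.
\end{equation}
We shall also use $\|\Delta v_k\|\le\|\Delta F_k\|+\ell\|\Delta y_k\|$.

\medskip\noindent\emph{Step 1: the upper bound in (i).}
Since $\bar\alpha>1$ and $\{w_k\}$ is bounded, there are $\eps>0$ and $M\ge0$ such that
\begin{equation}\label{int}
\sum_{k\in I}\big(w_k-\tfrac12-\eps\big)\ge-M\quad\text{for every finite interval $I$ of indices}.
\end{equation}
Put $\Gamma:=E_0+\sum_{k<n}\|\Delta F_k\|^2$. Then $E_0\le\Gamma\le2\sqrt{\Sigma\Gamma}$, and \eqref{rec} gives $\sum_{k\le n}\|r_k\|^2\le C\Gamma$. By the Cauchy--Schwarz inequality,
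\[
\Lambda:=\|F_0\|^2+\sum_{k<n}\big|\Delta\|F_k\|^2\big|\le C\sqrt{\Sigma\Gamma}.
\]
In particular $\max_{k\le n}\|F_k\|^2\le C\sqrt{\Sigma\Gamma}$, and then $\|d_n\|^2\le C\sqrt{\Sigma\Gamma}$ by \eqref{rec}.

For $t>0$, split the set $\{k<n:\|F_k\|^2>t\}$ into maximal intervals. The number of these intervals, integrated over $t$, is at most $\Lambda$. Applying \eqref{int} to each interval and integrating, we get
\[
\sum_{k<n}\big(w_k-\tfrac12-\eps\big)\|F_k\|^2\ge-M\Lambda.
\]
Now sum \eqref{V} over $k<n$, and use \eqref{Vb}, \eqref{conv} and the Cauchy--Schwarz inequality. The result is
\begin{equation}\label{sum1}
E_n+\ell\delta Y+\Sigma\le C\big(\sqrt{\Sigma\Gamma}+\ell\Sigma\big).
\end{equation}

Let $2\le J\le\ell^{-2}$, and sum Lemma \ref{slow} over $0\le i<n$. Each $\|\Delta F_k\|^2$ with $J\le k<n$ receives a weight of at least $\log J$. The terms with $k<J$ have sum at most $CJE_0$, by the case $i=0$. Thus
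\[
\Gamma\le CJE_0+\frac{C\Sigma}{\log J},
\]
with $C$ independent of $J$. The right side of \eqref{sum1} is therefore at most
\[
C\sqrt{JE_0\Sigma}+C\big((\log J)^{-1/2}+\ell\big)\Sigma.
\]
Choose $J$, and then $\ell_0\le\min\{\frac17,J^{-1/2}\}$, so that the second term is at most $\Sigma/2$ for $\ell\le\ell_0$. Young's inequality then gives $E_n+\ell\delta Y+\Sigma\le CE_0$. By \eqref{E} and \eqref{conv}, estimate \eqref{goal} holds whenever $\lambda\le\ell\le\ell_0$. If $\lambda\le\ell_0$, take $\ell=\ell_0$. Otherwise $\kappa<1/\ell_0$, and \eqref{base} suffices.

\medskip\noindent\emph{Step 2: the upper bound in (ii).}
Here $\rho_k=\frac13$ and $w_k=\frac12$. Let $1/\kappa\le\ell\le\frac17$, and put
\[
G:=E_0+\ell^2\Sigma,\qquad\tau_k:=\|\Delta d_k\|+\|\Delta d_{k+1}\|.
\]
Since $S_k$ does not depend on $k$, \eqref{mix} gives
\[
\|\Delta X_{k+1}\|^2\le\|\Delta X_k\|^2+\ell^2\|\Delta y_k\|^2-c_0\|\Delta d_k\|^2.
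\]
Sum this, and use \eqref{conv}, $\Delta z_n=d_n/3$ and $\Delta u_n=-F_n/2$. We obtain
\begin{equation}\label{G}
\|d_n\|^2+\|F_n\|^2+\sum_{k<n}\tau_k^2\le CG.
\end{equation}
By \eqref{rec},
\[
F_k=-\tfrac23d_k-\Delta d_k,\quad r_k=-\tfrac12\Delta d_k,\quad\Delta y_k=\tfrac13d_k+\tfrac23\Delta d_k,\quad\|\Delta F_k\|\le\tau_k.
\]
Also $q_k=\frac56d_k+O(\tau_k)$. Hence $q_k$ equals both $-\frac54F_k+O(\tau_k)$ and $\frac52\Delta y_k+O(\tau_k)$. Pair the first expression with $\Delta F_k$ and the second with $\Delta g_k$. Since $\ip{\Delta g_k}{\Delta y_k}\ge0$, we find
\begin{align*}
\ip{\Delta v_k}{q_k}&\le-\tfrac58\Delta\|F_k\|^2+C\big(\tau_k^2+\ell^2\|\Delta y_k\|^2\big),\\
\ip{F_k}{r_k}&\le\tfrac16\Delta\|d_k\|^2+C\tau_k^2.
\end{align*}
Summing \eqref{V} over $k<n$ and using \eqref{Vb}, \eqref{conv} and \eqref{G}, we get
\begin{equation}\label{sum2}
E_n+\ell\delta Y+s\Sigma\le CG.
\end{equation}
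On the other hand, \eqref{mix} with $X'=0$ gives $E_{n+1}+c_0\sum_{k\le n}\|d_k\|^2\le E_0+\ell^2Y$. As $F_k=\frac13d_k-d_{k+1}$, it follows that $\Sigma\le C(E_0+\ell^2Y)$. Since $\delta\le\ell$, this and \eqref{sum2} imply
\[
\frac\Sigma{\kappa\ell}=\Big(s+\frac\delta\ell\Big)\Sigma\le C_1(E_0+\ell^2\Sigma)
\]
for an absolute constant $C_1$. If $2C_1\kappa\ell^3\le1$, we conclude that $\ell^2\Sigma\le E_0$. Then \eqref{sum2}, \eqref{conv} and \eqref{E} give \eqref{goal}. We may thus take $\ell=c\kappa^{-1/3}$, provided that this is at least $1/\kappa$. If it is not, then $\kappa$ is bounded and \eqref{base} suffices.

\medskip\noindent\emph{Step 3: $N(\gamma)\ge1/(8\ell\delta)$ for every $\gamma>0$.}
We may assume $8\ell\delta<1$. Let $\varphi:=\arcsin(1/\kappa)$ and
\[
t(\psi):=1-\ell\,\frac{\sin(\varphi-\psi)}{\cos\psi}.
\]
By the intermediate value theorem, some $\psi\in[\arcsin\lambda,\varphi]$ satisfies $t(\psi)\sin\psi=\lambda$. On $H=\mathbb C=\mathbb R^2$, put
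\[
\mathbf e:=e^{\ii\psi},\qquad\A(y):=\ii Le^{-\ii\varphi}y,\qquad K(y):=\mathbb R+\ii\lambda\ip{\mathbf e}y.
\]
This problem is in $\mathcal C(\mu,L,\lambda)$, its map $T$ is real linear, and $T\mathbf e=t(\psi)\mathbf e$. By concavity of the cosine,
\[
\delta\ge\sin\varphi-\sin\psi\ge\tfrac12(\varphi-\psi)\cos\psi.
\]
Hence $1-2\ell\delta\le t(\psi)\le1$. Starting from $x_0=z_0=\mathbf e$, both $x_k$ and $z_k$ are multiples of $\mathbf e$ with coefficients at least $t(\psi)^k$. So $E_k\ge(1-4k\ell\delta)E_0$, which proves the claim.

\medskip\noindent\emph{Step 4: the admissible step sizes.}
Suppose that $N(\gamma)<\infty$. By Step 3, it remains to show that $\ell\le C$ always, that $\ell\le C\kappa^{-1/3}$ in case (ii), and that $\ell\le C/\kappa$ in case (iii). We use $K\equiv H=\mathbb C$ and $\gamma\A(y)=fy$ with $f\in\mathbb C$. This problem is in the class if $\operatorname{Re}f\ge m:=\ell/\kappa$ and $|f|\le\ell$.

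First take $f=\ell$ and $\nu:=(1-b)/2$. If $\ell-1\ge\nu^{-2}$ and $|z_k|\le\nu|x_k|$, then $|x_{k+1}|\ge|x_k|/\nu$ and $|z_{k+1}|\le|x_k|\le\nu|x_{k+1}|$. The run from $(1,0)$ would thus diverge. Hence $\ell\le C$. If $m$ exceeds a fixed positive constant, then $\kappa=\ell/m$ is bounded and we are done. So we may assume that $m$ is small.

In case (ii), the eigenvalues $\zeta$ of $S_k$ solve
\[
(3\zeta-1)(\zeta-1)+f(2\zeta-1)=0.
\]
For $|\zeta|=1$ and $\operatorname{Re}\zeta=1-h$, the corresponding $f$ satisfies
\[
\operatorname{Re}f=\frac{6h^2}{1+4h},\qquad|f|^2=\frac{4h(2+3h)}{1+4h}.
\]
Choose $h$ with $\operatorname{Re}f=m$. Then $|f|^4\le Cm$. An eigenvalue of modulus one is incompatible with $N(\gamma)<\infty$, so this problem is outside the class, that is, $\ell<|f|$. Thus $\ell^3\le C/\kappa$.

In case (iii), there are $\eps>0$ and arbitrarily long intervals $[i,i+n)$ on which the mean of $w_k$ is at most $\frac12-\eps$. Take $f:=m+2\ii\sqrt{m/\eps}$ and start at index $i$ from $(1,1)$. By \eqref{rec}, the numbers $\chi_k:=\rho_kd_k/u_k$ satisfy $\chi_i=0$ and
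\[
\frac{u_{k+1}}{u_k}=1-\frac f2\Big(1+\frac{\chi_k}2\Big),\qquad
\chi_{k+1}=\rho_{k+1}\,\frac{\chi_k-f(1+\chi_k/2)}{1-\frac f2(1+\chi_k/2)}.
\]
For small $m$, induction gives $u_k\ne0$, $|\chi_k|\le2|f|/(1-\bar\rho)$ and $\chi_{k+1}=\rho_{k+1}(\chi_k-f)+O(|f|^2)$. Hence $\chi_k=-fw_k+O(|f|^2+|f|\bar\rho^{\,k-i})$, and
\begin{align*}
\log\Big|\frac{u_{k+1}}{u_k}\Big|&=\operatorname{Re}\Big(-\frac f2+\frac{f^2}4\big(w_k-\tfrac12\big)\Big)+O\big(|f|^3+|f|^2\bar\rho^{\,k-i}\big)\\
&=-\frac m2+\frac m\eps\big(\tfrac12-w_k\big)+O\big(m^{3/2}+m\bar\rho^{\,k-i}\big).
\end{align*}
So $\log|u_{i+n}|\ge nm/4-Cm$ for arbitrarily large $n$. Again this problem must be outside the class. Thus $\ell^2<|f|^2\le Cm$, that is, $\ell\le C/\kappa$.
\end{proof}

\noindent A moving set $K(x)=c(x)+K_0$, where $c(\cdot)$ is $\lambda$-Lipschitz and $K_0$ is nonempty, closed and convex, satisfies \eqref{lam} because $I-P_{K_0}$ is nonexpansive \cite{NS}. All examples in Steps 3 and 4 are of this form. With Remark \ref{abar}, we obtain the following.

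\begin{cor}
Restrict $\mathcal C(\mu,L,\lambda)$ to moving sets, and let the inertial factor be a constant $\alpha\in(-1,\infty)$. Then $N_*$ has exact order $\kappa/\delta$ for $\alpha<1$, $\kappa^{1/3}/\delta$ for $\alpha=1$, and $1/\delta$ for $\alpha>1$.
\end{cor}

\noindent Lemma \ref{pot} uses the fact that a normal cone is a subdifferential. We now show that this cannot be avoided, by Algorithm \ref{alg} or by any method of its kind. Consider
\begin{equation}\label{inc}
0\in\A(x_*)+\B(x_*),\qquad T:=(I+\gamma\B)^{-1}(I-\gamma\A),
\end{equation}
with $\A$ as before and $\B$ maximal monotone. A \emph{$T$-method} fixes $\gamma>0$ in terms of $\mu$ and $L$, and chooses each $y_k$ in the affine hull of $y_0,Ty_0,\dots,Ty_{k-1}$. The coefficients may depend on the problem in any way. This includes \eqref{YJS}, up to a shift of the index, as well as multi-step inertial, Halpern and Anderson iterations of $T$.

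For variational inequalities, Theorem \ref{main}(i) provides $T$-methods with rate $1-c/\kappa$. This order is optimal even without constraints \cite{Azi}. For inclusions, exactly one logarithm is lost. The proof uses conformal maps, as in the theory of semi-iterative methods \cite{NV,Azi}, and a Zames--Falb multiplier with exponential weights \cite{ZF,BLR}.

\begin{thm}\label{gap}
There are absolute constants $c,C>0$ such that the following hold for $\kappa\ge4$.
\begin{itemize}
\item[(i)] For every $\gamma>0$ there are a problem \eqref{inc}, with $\A$ and $\B$ linear, and a point $y_0\ne x_*$, such that every $T$-method with step size $\gamma$ satisfies
\[
\|y_k-x_*\|\ge\exp\Big(-\frac{Ck}{\kappa\log\kappa}\Big)\|y_0-x_*\|\qquad(k\ge0).
\]
\item[(ii)] There is a $T$-method, using only convex combinations, such that on every problem \eqref{inc},
\[
\|y_k-x_*\|\le C\kappa^2\exp\Big(-\frac{ck}{\kappa\log\kappa}\Big)\|y_0-x_*\|\qquad(k\ge0).
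\]
\end{itemize}
\end{thm}

\begin{proof}
The notation in each part is local to that part.

(i) Put $m:=\gamma\mu$. If $m=1$, replace $\mu$ by $2\mu$, which only shrinks the class of problems. Thus we may assume $m\ne1$ and $\kappa\ge2$. Define $\vartheta\in(0,\pi/2)$, $\beta$ and $\xi_0$ by
\[
\cot\vartheta=\frac{m\sqrt{\kappa^2-1}}{|1-m|},\qquad\beta:=\frac{2\vartheta}\pi,\qquad\xi_0:=m^{1/\beta}.
\]
For $\operatorname{Re}\xi\ge0$, let $t(\xi):=(1-m)/(1-\xi^\beta)$, so that $t(\xi_0)=1$.

Let $H$ be the complex $L^2$ space of the probability measure $\xi_0\,d\tau/(\pi(\xi_0^2+\tau^2))$ on $\mathbb R$, viewed as a real Hilbert space. Put $\chi(\tau):=1+\ii\operatorname{sgn}(\tau)\cot\vartheta$. Let $\gamma\A$ and $\gamma\B$ be the operators of multiplication by
\[
1-(1-m)\chi(\tau)\qquad\text{and}\qquad\chi(\tau)\big(1-(\ii\tau)^\beta\big)-1,
\]
on their natural domains. The first function has real part $m$ and modulus $m\kappa=\gamma L$. The second is purely imaginary, because the arguments of $\chi(\tau)$ and $(\ii\tau)^\beta$ add up to $\pm\pi/2$. So $\B$ is skew-adjoint, hence maximal monotone. We have $x_*=0$, and $T$ is multiplication by $t(\ii\tau)$.

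Take $y_0\equiv1$. Then $y_k=p_k(t(\ii\tau))$ for a polynomial $p_k$ of degree at most $k$ with $p_k(1)=1$. The only pole of $t$ is a simple one at $\xi=1$, and $t$ vanishes at infinity. Therefore
\[
\xi\mapsto p_k(t(\xi))\Big(\frac{1-\xi}{1+\xi}\Big)^k
\]
is bounded and holomorphic on the right half-plane, and continuous up to the boundary, where its modulus is $|y_k|$. Poisson's formula at $\xi_0$ and the Cauchy--Schwarz inequality give
\[
\|y_k\|\ge\Big|\frac{1-\xi_0}{1+\xi_0}\Big|^k=\Big(\frac{1-\eta}{1+\eta}\Big)^k,\qquad\eta:=e^{-|\log m|/\beta}.
\]
From $\frac\pi2-\vartheta\ge\cos\vartheta$, $\vartheta\le\frac\pi2\sin\vartheta$ and $\kappa\ge2$, we get
\[
\frac1\beta\ge1+\frac2\pi\cot\vartheta\ge1+\frac{\kappa m}{2|1-m|}.
\]
If $m\le\kappa^{-1/2}$, then $\eta\le m\exp(-\frac14m\kappa\log\kappa)\le4/(\kappa\log\kappa)$. If $m>\kappa^{-1/2}$, then $\eta\le\exp(-\sqrt\kappa/2)$, because $m|\log m|\ge|1-m|\min\{m,1\}$. In both cases $\eta\le\min\{2^{-1/2},C/(\kappa\log\kappa)\}$, and (i) follows.

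\medskip
(ii) Put
\[
\eps:=\frac1{4\log\kappa},\quad\beta:=1-\eps,\quad\ell=\gamma L:=\frac\eps6,\quad m:=\frac{\gamma\mu}{1+\gamma\mu},\quad\varrho:=\sqrt{1-m^{1/\beta}}.
\]
Expand $(1-\zeta)^\beta=1-\sum_{j\ge1}\omega_j\zeta^j$. Then $\omega_j>0$, $\sum_j\omega_j=1$ and $\sum_j\omega_j\varrho^{2j}=1-m$. With $x_k:=y_0$ for $k<0$, the method is
\[
y_k=\frac1{1-m}\sum_{j\ge1}\omega_j\varrho^{2j}x_{k-j},\qquad x_k=Ty_k\qquad(k\ge0).
\]
Translate so that $x_*=0$. The operator $\mathcal M:=(1-m)\gamma(\A+\B-\mu I)$ is monotone, and $0\in\mathcal M(0)$. With $e_k:=\gamma(\A(x_k)-\A(y_k))$, we have
\begin{equation}\label{pk}
p_k:=(1-m)(y_k+e_k)-x_k\in\mathcal M(x_k),\qquad\|e_k\|\le\ell\|y_k-x_k\|.
\end{equation}

Fix $n$. For the analysis only, replace $T$ by $(I+\gamma(\A+\B))^{-1}$ at all steps $k>n$. At those steps \eqref{pk} holds with $e_k=0$, and
\[
\|x_k\|\le(1-m)\|y_k\|\le\sum_{j\ge1}\omega_j\varrho^{2j}\|x_{k-j}\|.
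\]
By induction, $\varrho^{-2k}\|x_k\|$ is bounded. Define $\hat x_k:=\varrho^{-k}x_k$ for $k\ge0$ and $\hat x_k:=0$ for $k<0$, and define $\hat y,\hat e,\hat p$ likewise. All four sequences are then square summable on $\mathbb Z$. On the Hilbert space of such sequences, let
\[
(D\hat x)_k:=\hat x_k-\sum_{j\ge1}\omega_j\varrho^j\hat x_{k-j}.
\]
This convolution operator is normal, with symbol $(1-\varrho\zeta)^\beta$ on $|\zeta|=1$. The method and \eqref{pk} become
\begin{equation}\label{hat}
(1-m)\hat y=\hat x-D\hat x+h,\qquad\hat p=-D\hat x+h+(1-m)\hat e.
\end{equation}
Here $h_k:=\varrho^{-k}\sum_{j>k}\omega_j\varrho^{2j}y_0$ for $k\ge0$ and $h_k:=0$ for $k<0$, so that $\|h\|\le(1-\varrho^2)^{-1/2}\|y_0\|$.

Monotonicity of $\mathcal M$ gives $\ip{\hat p_k}{\hat x_k}\ge0$ and, for $j\ge1$,
\[
\varrho^j\big(\ip{\hat p_k}{\hat x_{k-j}}+\ip{\hat p_{k-j}}{\hat x_k}\big)\le\varrho^{2j}\ip{\hat p_k}{\hat x_k}+\ip{\hat p_{k-j}}{\hat x_{k-j}}.
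\]
Multiply by $\omega_j$ and sum over $j$ and $k$. With $W:=\frac12(D+D^*)$, we obtain $\ip{\hat p}{W\hat x}\ge0$. Normality gives $\ip{D\hat x}{W\hat x}=\|W\hat x\|^2$. Hence, by \eqref{pk} and \eqref{hat},
\[
\|W\hat x\|\le\|h\|+(1-m)\|\hat e\|\le\|h\|+\ell\|m\hat x-D\hat x+h\|.
\]
The symbol of $D$ has argument at most $\beta\pi/2$ in absolute value, and modulus at least $(1-\varrho)^\beta\ge m/2$. Since $\cos(\beta\pi/2)\ge\eps$, Parseval's identity gives
\[
\|W\hat x\|\ge\eps\|D\hat x\|,\qquad m\|\hat x\|\le2\|D\hat x\|.
\]
Thus $\eps\|D\hat x\|\le2\|h\|+3\ell\|D\hat x\|$, and so $\|D\hat x\|\le4\|h\|/\eps$. By \eqref{hat},
\[
\varrho^{-n}\|y_n\|\le\|\hat y\|\le\frac{C\|y_0\|}{\eps m\sqrt{1-\varrho^2}}.
\]
The point $y_n$ was not affected by the modification, and $n$ is arbitrary. Finally, $m=\Theta(1/(\kappa\log\kappa))$, and $1-\varrho^2=m\cdot m^{\eps/\beta}=\Theta(m)$ because $\eps|\log m|\le C$. This proves (ii).
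\end{proof}

\begin{rem}$\,$\\
(a) The constants in Step 1 depend only on $a$, $b$ and the numbers $\eps,M$ in \eqref{int}. If $b<\frac13$, they depend only on $a$ and $b$, by Remark \ref{abar}(b). The bound $O(1/\delta)$ then holds for every adaptive rule that picks $\theta_k\in[a,b]$ from the iterates.\\[-2mm]

\noindent(b) Theorem \ref{main} covers all $\lambda<1/\kappa$, whereas the hypothesis of \cite{YJS} forces $\lambda<1/\kappa^2$. In case (i), Algorithm \ref{alg} also avoids the inner loop and the logarithmic factor of \cite{NS}.
\end{rem}

\section{Numerical Examples}\label{num}

Table \ref{tab} evaluates the criterion for five sequences. The entries are exact values and consequences of Theorem \ref{main}; no computer experiments are reported. The third row is the sequence used in the experiments of \cite{YJS}.

\begin{table}[H]
\centering
\caption{Effective inertial factors and halving times at the best step size}\label{tab}
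\begin{tabular}{llcc}
\toprule
$\theta_k$ & $\alpha_k$ & $\bar\alpha$ & Order of $N_*$\\
\midrule
$1/2$ & $0$ & $0$ & $\kappa/\delta$\\
$1/3$ & $1$ & $1$ & $\kappa^{1/3}/\delta$\\
$k/(5(k+1))$, $k\ge1$ & $3+5/k$ & $3$ & $1/\delta$\\
$1/10,\ 1/2$, repeated & $8,0$ & $4/5$ & $\kappa/\delta$\\
$1/10,\ 1/10,\ 1/2,\ 1/2$, repeated & $8,8,0,0$ & $28/25$ & $1/\delta$\\
\bottomrule
\end{tabular}
\end{table}

\noindent The last two rows use the same factors with the same frequencies. After the first period, $w_k$ cycles through $\frac45,0$ in one case and through $\frac45,\frac{36}{25},0,0$ in the other. Reordering the factors therefore changes the complexity by a factor of order $\kappa$.

Inertia may even be used on an arbitrarily small fraction of the steps. For even $n\ge4$, take a period of length $n^2/2$ that begins with $n$ steps with $\theta_k=1/(4n)$ and has $\theta_k=\frac12$ elsewhere. For $j\le n$ we have $(1-\frac1{2n})^j\ge\frac12$, so $w_k\ge j/2$ at the $j$th step of the period. Hence $\bar\alpha\ge1+1/n$. Case (i) applies, with constants depending on $n$, although $\alpha_k\ne0$ on only a fraction $2/n$ of the steps.

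\section{Conclusion}\label{con}

The algorithm of \cite{YJS} gains a factor of order $\kappa$ when its effective inertial factor exceeds one, and gains nothing in order when that factor is below one. The constant factor one gains $\kappa^{2/3}$. For general resolvents, the best method built from a single forward-backward map is slower than for projections by a factor of order $\log\kappa$. Nonconstant sequences with $\bar\alpha=1$ are not classified here, and the constants in the step sizes have not been optimized.

\end{document}
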